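# Logarithmic and polynomial decay for the transmission Euler–Bernoulli plate and wave equation with a rough Kelvin–Voigt damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plate with Kelvin–Voigt damping is joined along its whole boundary to an undamped membrane, in dimension $n\ge2$. How little damping and smoothness does stabilization require, and when is it faster than logarithmic? We prove that every bounded, nonnegative, nonzero damping coefficient gives the energy decay $(\ln t)^{-2k}$ for data in the domain of the $k$-th power of the generator, provided the interface and the boundary are $C^{1,\mathrm{Dini}}$. Decay like some power of the logarithm holds when they are only Lipschitz. If the membrane is observable from a $C^{1,\mathrm{Dini}}$ interface, near which the coefficient is comparable to the $\beta$-th power of the distance, the rate improves to $t^{-2k/(2+|\beta-1|)}$. Examples with a spherical boundary or a spherical inclusion show that these two explicit rates cannot be improved in general. The proofs rest on resolvent bounds and on a Carleman estimate built from a regularized distance.

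## 1 Introduction

Kelvin–Voigt damping describes the loss of energy inside a viscoelastic material. It acts on the rate of strain, so it has the same order in space as the elastic force. It therefore stiffens the material at high frequency while it dissipates, and the position and profile of the damping both affect the decay of vibrations.

Transmission between a plate and a wave equation has been studied with several kinds of dissipation; see Ammari and Nicaise [AN]. Polynomial decay with an undamped membrane is known for related models in which the plate has frictional [GWZ], structural [BDHKN] or thermal [BDGH] damping. For Kelvin–Voigt damping, Hassine obtained polynomial decay in dimension one [Ha1] and logarithmic decay in higher dimensions [Ha2]. Logarithmic decay was later proved for a Kirchhoff plate coupled to a wave equation [HH], and for viscously damped waves across a $C^4$ interface [FLZ]. This paper concerns the model of [Ha2].

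Let $\Omega_1\Subset\Omega\subset\mathbb R^n$, $n\geq2$, be bounded connected Lipschitz domains. Put $\Omega_2=\Omega\setminus\overline\Omega_1$, $S=\partial\Omega_1$, $\Gamma=\partial\Omega$ and $d(x)=\operatorname{dist}(x,S)$. The sets $S$, $\Gamma$ and $\Omega_2$ may be disconnected. With $\nu$ the outward normal of $\Omega_1$, the system is
$$
\begin{cases}
\partial_t^2u_1+\Delta M=0,\quad M=\Delta u_1+a\Delta\partial_tu_1&\text{in }\Omega_1,\\
\partial_t^2u_2-\Delta u_2=0&\text{in }\Omega_2,\\
u_1=u_2,\quad\partial_\nu u_1=0,\quad\partial_\nu M+\partial_\nu u_2=0&\text{on }S,\\
u_2=0&\text{on }\Gamma.
\end{cases}\tag{1.1}
$$
We assume throughout that
$$a\in L^\infty(\Omega_1),\qquad a\ge0,\qquad a>0\text{ on a set of positive measure}.\tag{1.2}$$

We write $u_j=u|_{\Omega_j}$ and $\|\cdot\|_D$ for the norm of $L^2(D)$. Set
$$X=\{u\in H_0^1(\Omega):\ \Delta u_1\in L^2(\Omega_1),\ \partial_\nu u_1=0\},$$
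$$q(u,\phi)=\int_{\Omega_1}\Delta u_1\Delta\bar\phi_1+\int_{\Omega_2}\nabla u_2\cdot\nabla\bar\phi_2,\qquad b(v,\phi)=\int_{\Omega_1}a\,\Delta v_1\Delta\bar\phi_1 .$$
The energy space is $\mathcal H=X\times L^2(\Omega)$, with $\|(u,v)\|^2=q(u,u)+\|v\|_\Omega^2$, and the energy is $E(t)=\frac12\|(u,\partial_tu)(t)\|^2$. The generator is $\mathcal A(u,v)=(v,z)$. Its domain consists of the pairs $(u,v)\in X\times X$ for which there is $z\in L^2(\Omega)$ with
$$q(u,\phi)+b(v,\phi)=-(z,\phi)\qquad\text{for all }\phi\in X.\tag{1.3}$$
For an integer $k\ge1$, let $E_k(t)$ be the supremum of $E(t)$ over initial data in the unit ball of $\mathcal D(\mathcal A^k)$.

We call a hypersurface *Dini* ($C^{1,\mathrm{Dini}}$) if the gradients of its local graph functions have a concave modulus of continuity $\omega$ with $\int_0^1\omega(r)\,dr/r<\infty$. Every $C^{1,\varepsilon}$ hypersurface is Dini. The main theorem reads as follows.

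**Theorem 1.1.** *Under (1.2) there is $\theta\in(0,1]$ such that, for every $k\ge1$,*
$$E_k(t)\le\frac{C_k}{(\ln(2+t))^{2k\theta}},\qquad t\ge0.$$
*If $S$ and $\Gamma$ are $C^1$, every $\theta<1$ is allowed. If they are Dini, one can take $\theta=1$.*

Theorem 1.1 of [Ha2] gives $\theta=1$ when $S$ and $\Gamma$ are smooth and connected, $a$ is positive on an open set, and $a$ vanishes near $S$. Removing the last hypothesis also makes faster decay possible. We say that *the membrane is observable from $S$* if
$$\mu\|\phi\|_{\Omega_2}\le C\big(\|\partial_\nu\phi\|_{L^2(S)}+\|(\Delta+\mu^2)\phi\|_{\Omega_2}\big)\tag{O}$$
for all large $\mu$ and all $\phi\in H_0^1(\Omega_2)$ with $\Delta\phi\in L^2(\Omega_2)$. By the Hautus test [TW, §6.6], (O) follows from exact observability of the Dirichlet wave equation in $\Omega_2$ from $S$. In particular it holds under the geometric control condition of [BLR].

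**Theorem 1.2.** *Suppose that $S$ is Dini, that (O) holds, and that $c\,d^\beta\le a\le C d^\alpha$ near $S$, where $0\le\alpha\le\beta$ and $c>0$. Put $\gamma=\max(3-\alpha,1+\beta)$. Then*
$$E_k(t)\le C_k(1+t)^{-2k/\gamma}.$$
*In particular, $\gamma=2+|\beta-1|$ when $a\asymp d^\beta$ near $S$.*

**Theorem 1.3.** *(a) If $\Omega$ is a ball, then $E_k(t)\ge c_k(\ln(2+t))^{-2k}$ for every $\Omega_1$ and every $a$.*

*(b) Suppose that one component of $\Omega_2$ is a ball $B$. If $a=0$ near $\partial B$, the same lower bound holds. If $a\asymp d^\beta$ near $\partial B$, with $\beta\geq0$, then*
$$E_k(t)\ge c_k(1+t)^{-2k/(2+|\beta-1|)}.$$

Remark 5.1 gives planar configurations that satisfy (O), with or without a circular component. In those with one, and for $k=1$, the exact rate is $t^{-2/3}$ for constant damping, $t^{-1}$ for $a=d$, and $(\ln t)^{-2}$ when $a$ vanishes near $S$. We make no claim about the best $\theta$ below Dini regularity, or about optimality in every geometry.

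For the wave equation alone, logarithmic decay with measurable viscous damping is due to Burq and Moyano [BM]. Burq and Sun [BS] found the optimal polynomial rate, under geometric control, for a piecewise smooth Kelvin–Voigt coefficient with a jump. As in their work, our slow modes meet the interface obliquely.

### The method of analysis

Following Lebeau [Le] and Burq [Bu1], we estimate the resolvent at $i\mu$. We split the plate equation into second order equations, as in [Ha2], and treat the damping as a source controlled by the dissipation, as in [Bu2].

We do not use a Carleman estimate for the transmission problem. The main step, Lemma 3.3, bounds the flux $\partial_\nu u_2$ by quantities belonging to the plate, up to an exponentially small error. It follows that the plate energy cannot concentrate in too thin a layer along $S$. Outside that layer, smallness propagates without any boundary condition. This last idea is familiar from the elliptic Cauchy problem [ARRV]; our weights give it without loss on Dini domains. The same flux bound, at the scale $1/\mu$, yields Theorem 1.2.

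Section 2 treats the semigroup. Section 3 contains the Carleman estimate and its consequences. Theorems 1.1 and 1.2 are proved in Section 4, and Theorem 1.3 in Section 5.

We write $|\cdot|_0$ and $|\cdot|_1$ for the norms of $L^2(S)$ and $H^1(S)$, and
$$\|z\|_{D,\tau}=\|\nabla z\|_D+\tau\|z\|_D,\qquad P=\Delta+\mu^2 .$$
The parameters $\mu,\tau,T$ are large. Constants, including those in $\lesssim$ and $\asymp$, do not depend on them.

## 2 Existence and uniqueness

We use Nečas's theorem [Mc, Theorem 4.24]. Let $D$ be a bounded Lipschitz domain, $z\in H^1(D)$ and $\Delta z\in L^2(D)$. Then the trace of $z$ is in $H^1(\partial D)$ if and only if its normal derivative is in $L^2(\partial D)$. Up to a constant, each of these two norms is bounded by the other plus $\|z\|_{H^1(D)}+\|\Delta z\|_D$.

**Lemma 2.1.** *$(X,q)$ is a Hilbert space, continuously embedded in $H_0^1(\Omega)$. If $\mathcal A(u,v)=(v,z)$, then $M=\Delta u_1+a\Delta v_1$ belongs to $H^1(\Omega_1)$, $u|_S\in H^1(S)$, $g=\partial_\nu u_2\in L^2(S)$, and*
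$$\Delta M=-z_1,\qquad\Delta u_2=z_2,\qquad\partial_\nu M=-g.\tag{2.1}$$

**Proof.** For $u\in X$, Green's formula and Poincaré's inequality give
$$\|\nabla u\|_{\Omega_1}^2\le\|\Delta u_1\|_{\Omega_1}\|u\|_{\Omega_1}\lesssim\|\Delta u_1\|_{\Omega_1}\|\nabla u\|_\Omega.$$
Hence $\|\nabla u\|_\Omega^2\lesssim q(u,u)$, and completeness follows.

Test functions in $C_c^\infty(\Omega_2)$ give $\Delta u_2=z_2$. Nečas's theorem, first in $\Omega_1$ and then in $\Omega_2$, gives $u|_S\in H^1(S)$ and $g\in L^2(S)$.

Every $\phi$ in the domain of the Neumann Laplacian of $\Omega_1$ extends to an element of $X$. So (1.3) gives
$$(M,\Delta\phi)=-(z_1,\phi)+\int_Sg\bar\phi .$$
Let $M'\in H^1(\Omega_1)$ solve $(1-\Delta)M'=M+z_1$ with $\partial_\nu M'=-g$. Then $(M-M',(1-\Delta)\phi)=0$ for all such $\phi$. Thus $M=M'$, which proves (2.1). ∎

Conversely, (2.1) implies (1.3) by Green's formula. So $\mathcal A$ is the operator of [Ha2] in the setting of that paper.

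**Theorem 2.1.** *$\mathcal A$ generates a contraction semigroup on $\mathcal H$, and its resolvent set contains $i\mathbb R$.*

**Proof.** For $U=(u,v)\in\mathcal D(\mathcal A)$ we have $\operatorname{Re}(\mathcal AU,U)=-b(v,v)\le0$. The equation $(\lambda-\mathcal A)U=(f,h)$ is equivalent to $v=\lambda u-f$ and
$$q(u,\phi)+\lambda b(u,\phi)+\lambda^2(u,\phi)=(h+\lambda f,\phi)+b(f,\phi),\qquad\phi\in X.\tag{2.2}$$
For $\lambda=1$ this problem is coercive, so the Lumer–Phillips theorem applies.

For $\lambda=i\mu$, $\mu\in\mathbb R$, it is a compact perturbation of a coercive problem, so uniqueness suffices. The case $\mu=0$ is clear. Let $\mu\neq0$ and $f=h=0$. Then $a\Delta u_1=0$, so $\Delta^2u_1=\mu^2u_1$ and $u_1$ is analytic. By (1.2), $\Delta u_1$ vanishes on a set of positive measure, hence everywhere. Thus $u_1=0$, $M=0$ and $g=0$. It follows that $Pu=0$ in $\Omega$, and $u=0$ by analyticity. ∎

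## 3 Carleman estimate near the surface

### 3.1 Collars and regularized distance

Let $\Sigma$ be $S$ or $\Gamma$, and choose one of its sides. There is a smooth vector field $Z$, uniformly transversal to $\Sigma$ and pointing to that side [HMT]. Its flow gives bi-Lipschitz coordinates $\Sigma\times(-s_0,s_0)$ near $\Sigma$. We take the collars of $S$ and $\Gamma$ to have disjoint closures.

Let $\sigma$ be the second coordinate. Then $Z\sigma=1$ and $|\sigma|\asymp\operatorname{dist}(\cdot,\Sigma)$. In local coordinates that straighten $Z$, the function $\sigma$ is the height above the graph $\Sigma$. Hence
$$|\nabla\sigma(x)-\nabla\sigma(y)|\lesssim\omega(|x-y|)\quad\text{a.e.},$$
where $0<\omega\le1$ is nondecreasing. We take $\omega=1$ in the Lipschitz case, $\omega(0+)=0$ in the $C^1$ case, and $\int_0^1\omega\,dr/r<\infty$ in the Dini case. Averaging a concave modulus over dilations, we may assume that $\omega$ is smooth and $|\omega^{(l)}(r)|\lesssim r^{-l}\omega(r)$.

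For $\Sigma=S$, let $L_j(s)=\{x\in\Omega_j:|\sigma|<s\}$. Integration along the flow gives, for $z\in H^1(\Omega_j)$ and small $s$,
$$|z|_0^2\lesssim s^{-1}\|z\|_{L_j(s)}^2+\|z\|_{L_j(s)}\|\nabla z\|_{L_j(s)},\qquad\|z\|_{L_j(s)}\lesssim s^{1/2}|z|_0+s\|\nabla z\|_{L_j(s)},\tag{3.1}$$
$$\|z\|_{L_j(s)}\lesssim\|z\|_{L_j(2s)\setminus L_j(s)}+s\|\nabla z\|_{L_j(2s)}.\tag{3.2}$$
The same inequalities hold along $\Gamma$.

Call $w\in H^1(\Omega_2)$ *admissible* if $\Delta w\in L^2$, $w|_\Gamma=0$ and $w|_S\in H^1(S)$. Rellich's identity is valid for such $w$, by Nečas's theorem and the density result in [MS, Appendix A]. Use the multiplier $\zeta Z\bar w$, where $\zeta=1$ on $S$, $\zeta$ is supported in $\{|\sigma|<s\}$ and $|\nabla\zeta|\lesssim1/s$. This gives
$$|\partial_\nu w|_0\lesssim|w|_1+s^{-1/2}\|\nabla w\|_{L_2(s)}+s^{1/2}\|\Delta w\|_{L_2(s)}.\tag{3.3}$$
With $s$ fixed, writing $\Delta w=Pw-\mu^2w$ in the identity and integrating the last term by parts gives
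$$|\partial_\nu w|_0\lesssim|w|_1+\mu|w|_0+\|w\|_{\Omega_2,\mu}+\|Pw\|_{\Omega_2}.\tag{3.4}$$

We next construct a regularized distance, in the spirit of [Li]. For small $\delta\ge0$ there is a smooth function $\rho$ on $\{0<\sigma+\delta<s_0/2\}$ such that, uniformly in $\delta$,
$$\tfrac12(\sigma+\delta)\le\rho\le2(\sigma+\delta),\qquad|\nabla\rho|\asymp1,\qquad|\nabla^l\rho|\lesssim\rho^{1-l}\omega(\rho)\quad(2\le l\le4).\tag{3.5}$$
Take a smooth partition of unity $(\zeta_i)$ with $\sigma+\delta\asymp2^{-i}$ on $\operatorname{supp}\zeta_i$ and $|\nabla^l\zeta_i|\lesssim2^{il}$. Let $\sigma_i$ be an even mollification of $\sigma$ at scale $\varepsilon2^{-i}$, and put $\rho=\delta+\sum\zeta_i\sigma_i$. Then $\rho/(\sigma+\delta)$ and $Z\rho$ are both $1+O(\varepsilon)$, and $\nabla\rho$ is bounded. Fix $\varepsilon$ small. Even mollification preserves affine functions. Therefore $\nabla^l(\sigma_i-\sigma_{i+1})$ for $l\ge0$, and $\nabla^l\sigma_i$ for $l\ge2$, are $O(2^{i(l-1)}\omega(2^{-i}))$. This proves (3.5).

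### 3.2 The Carleman estimate

For $r\ge1/\tau$ define
$$m_\pm(r)=\tau\exp\Big(\pm\Lambda\int_{1/\tau}^r\omega(s)\frac{ds}s\Big),\qquad\varphi_\pm(r)=\pm\int_{1/\tau}^rm_\pm(s)\,ds-\ln(\tau r).$$
The minus sign is used only when $\Sigma$ is $C^1$.

**Theorem 3.1.** *There are $\Lambda,N\ge1$ and $r_0\in(0,1)$ such that, uniformly in $\delta$,*
$$\int\rho^{-2}e^{2\varphi_\pm(\rho)}\big(m_\pm(\rho)^2|z|^2+|\nabla z|^2\big)\lesssim\int e^{2\varphi_\pm(\rho)}|(\Delta+\lambda)z|^2$$
*for all $z\in H^2(\mathbb R^n)$ supported in $\{N/\tau\le\rho\le r_0\}$ and all real $\lambda$ with $|\lambda|\le\min_{[N/\tau,r_0]}m_\pm^2$.*

**Proof.** We drop the signs, and choose $\Lambda$, then $r_0<s_0/4$, then $N\geq4$. For the minus sign we require $\Lambda\omega(r_0)\le1/2$. On $[N/\tau,r_0]$ we then have $rm\ge(\tau r)^{1/2}\ge\sqrt N$. Consequently
$$\tfrac12m\le|\varphi'|\le2m,\qquad\varphi''=\frac{\Lambda\omega m}r+\frac1{r^2},\qquad r|\varphi'''|+r^2|\varphi''''|\le C_\Lambda\varphi'',$$
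and $\varphi''\le m^2$ if $N$ is large. For $\psi=\varphi(\rho)$, (3.5) gives
$$|\nabla^2\psi-\varphi''\nabla\rho\otimes\nabla\rho|\le\frac C\Lambda\varphi'',\qquad|\Delta^2\psi|+|\Delta(\varphi''(\rho))|\le C_\Lambda\rho^{-2}\varphi''\le\frac{C_\Lambda}N\varphi''m^2.$$
Here and in the rest of this proof, $c$ and $C$ are independent of $\Lambda$.

Put $y=e^\psi z$. Then $e^\psi(\Delta+\lambda)z=\mathsf Sy+\mathsf Ay$, where
$$\mathsf S=\Delta+|\nabla\psi|^2+\lambda,\qquad\mathsf A=-2\nabla\psi\cdot\nabla-\Delta\psi.$$
Let $I=\int\varphi''m^2|y|^2$ and $J=\int\varphi''|\nabla y|^2$. Integration by parts gives
$$
\begin{aligned}
2\operatorname{Re}(\mathsf Sy,\mathsf Ay)&=\int4\nabla^2\psi(\nabla y,\nabla\bar y)+\big(4\nabla^2\psi(\nabla\psi,\nabla\psi)-\Delta^2\psi\big)|y|^2\\
&\ge\Big(c-\frac C\Lambda-\frac{C_\Lambda}N\Big)I-\frac C\Lambda J,
\end{aligned}
$$
and
$$
\begin{aligned}
J&=-\operatorname{Re}\int\varphi''\,\bar y\,\mathsf Sy+\int\Big(\varphi''(|\nabla\psi|^2+\lambda)+\tfrac12\Delta(\varphi''(\rho))\Big)|y|^2\\
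&\le\|\mathsf Sy\|^2+\Big(C+\frac{C_\Lambda}N\Big)I .
\end{aligned}
$$
For $\Lambda$ large and then $N$ large, these imply
$$I+J\lesssim\|\mathsf Sy\|^2+2\operatorname{Re}(\mathsf Sy,\mathsf Ay)\le\|\mathsf Sy+\mathsf Ay\|^2.$$
Since $\varphi''\ge\rho^{-2}$ and $e^\psi|\nabla z|\lesssim|\nabla y|+m|y|$, the theorem follows. ∎

Let $\kappa=1$ in the Dini case, let $\kappa>1$ be arbitrary in the $C^1$ case, and let $\kappa\ge1+\Lambda$ in the Lipschitz case. On $[1/\tau,r_0]$ we have
$$\tau\le m_+\lesssim\tau^\kappa,\qquad\text{and}\qquad\tau^{1/\kappa}\lesssim m_-\le\tau\quad\text{if $\Sigma$ is }C^1.\tag{3.6}$$
For fixed $R$, we also have $m_\pm\asymp\tau$ and $|\varphi_\pm|\lesssim1$ on $[1/\tau,R/\tau]$.

We apply Theorem 3.1 with a cut-off $\chi(\rho)$ supported in $\{N/\tau\le\rho\le r_0\}$ and equal to one on $\{2N/\tau\le\rho\le r_0/2\}$. For $l=1,2$, its derivatives of order $l$ are $O(\tau^l)$ in the inner transition region and $O(1)$ in the outer one.

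### 3.3 Propagation of smallness

If $|\lambda|\le T^2$ and $K'$ is a neighbourhood of a compact set $K$, Caccioppoli's inequality reads
$$\|\nabla z\|_K\lesssim T\|z\|_{K'}+T^{-1}\|(\Delta+\lambda)z\|_{K'}.\tag{3.7}$$

**Lemma 3.1.** *Let $D$ be a bounded connected open set, $K\subset D$ compact, and $\mathcal O\subset D$ of positive measure. Let $\lambda,\lambda'\in[-T^2,T^2]$.*

*(i) For $z\in H_0^2(D)$, $\ \|\nabla z\|_D+|\lambda|^{1/2}\|z\|_D\lesssim\|(\Delta+\lambda)z\|_D$.*

*(ii) For $G\in H^{-1}(D)$, the equation $(\Delta+\lambda)y=G$ has a solution with $\|y\|_D+\|\nabla y\|_K\lesssim T^3\|G\|_{H^{-1}}$.*

*(iii) If $(\Delta+\lambda)z=0$ in $D$, the derivatives of $z$ of order $l$ are bounded on $K$ by $C^{l+1}l!\,e^T\|z\|_D$.*

*(iv) If $(\Delta+\lambda)z=G$ and $(\Delta+\lambda')z'=G'$ in $D$, with $|\lambda-\lambda'|\ge1$, then*
$$\|z\|_K+\|z'\|_K\le e^{CT}\big(\|z+z'\|_{\mathcal O}+\|G\|_{H^{-1}}+\|G'\|_{H^{-1}}\big)+e^{-T}\big(\|z\|_D+\|z'\|_D\big).$$

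**Proof.** (i) The identity
$$\operatorname{Re}\big((\Delta+\lambda)z,(2x\cdot\nabla+n)z\big)=-2\|\nabla z\|_D^2$$
and Poincaré's inequality bound $\nabla z$. Pairing $(\Delta+\lambda)z$ with $z$ then bounds $|\lambda|\|z\|_D^2$.

(ii) Solve $\Delta y_0=G$ in $H_0^1(D)$. By (i) and duality, $(\Delta+\lambda)y_1=-\lambda y_0$ has a solution with $\|y_1\|_D\lesssim T^2\|y_0\|_D$. Take $y=y_0+y_1$ and apply (3.7) to $y_1$.

(iii) The function $e^{\sqrt\lambda s}z(x)$ is harmonic in $D\times(-1,1)$, so the interior estimates for harmonic functions apply.

(iv) Subtracting the solutions given by (ii), we may assume $G=G'=0$. Put $y=z+z'$ and $\mathcal M=e^T(\|z\|_D+\|z'\|_D)$.

We use Vessella's theorem, in the form [AEWZ, Theorem 4]. Suppose that the derivatives of each order $l$ of $y$ are bounded by $C^{l+1}l!\,\mathcal M$ on a ball $2B$, and that $\mathcal O'\subset B$ has positive measure. Then $\sup_B|y|\le C'\|y\|_{\mathcal O'}^\vartheta\mathcal M^{1-\vartheta}$, where $C'$ and $\vartheta\in(0,1)$ depend only on $B$, $C$ and $|\mathcal O'|$.

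By (iii), we can apply this along finitely many chains of balls starting at a density point of $\mathcal O$. We obtain $|y|\lesssim\|y\|_{\mathcal O}^\vartheta\mathcal M^{1-\vartheta}$ near $K$, for some $\vartheta>0$. Interpolation with the bound on fourth derivatives gives the same estimate on $K$ for $|y|+|\Delta y|$, with $\vartheta/2$ in place of $\vartheta$. Finally $z=(\Delta+\lambda')y/(\lambda'-\lambda)$ and $z'=y-z$, so Young's inequality gives (iv). ∎

**Lemma 3.2.** *Let $(D,D')$ be $(\Omega_1,\Omega_1)$ or $(\Omega,\Omega_2)$. There is a compact set $K\subset D$ such that*
$$\|z\|_D\le C\tau^{-1}\|\nabla z\|_D+e^{C\tau^\kappa}\big(\|z\|_K+\|(\Delta+\lambda)z\|_{D'}\big)$$
*for all $\lambda\in[-\tau^2,\tau^2]$ and all $z\in H^1(D)$ with $\Delta z\in L^2(D')$.*

**Proof.** Take $\Sigma=\partial D$, $\sigma>0$ in $D$, $\delta=0$ and $K=D\setminus\{0<\sigma<r_0/8\}$. Let $Q$ be the right-hand side of the asserted inequality, with $C$ large. Set
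$$V=\{\rho<2N/\tau\},\qquad V'=\{2N/\tau\le\rho\le r_0/2\}.$$
Apply Theorem 3.1 with the plus sign to $\chi(\rho)z$, and use (3.7) in the outer transition region. We have $\tau r-1-\ln(\tau r)\le\varphi_+(r)\lesssim\tau^\kappa$, and $\varphi_+$ is bounded in the inner transition region. Dividing by $\tau^4$ and taking square roots, we get
$$\|e^{\tau\rho/2}z\|_{V'}\lesssim\|z\|_V+Q.$$

Now use (3.2) with $s=R/\tau$, where $R\ge4N$. We have $V\subset\{0<\sigma<s\}$. For large $\tau$ the set $\{s\le\sigma<2s\}$ lies in $V'$, and $\tau\rho\ge R/2$ there. Thus
$$\|z\|_V\le Ce^{-R/4}(\|z\|_V+Q)+CRQ,$$
with $C$ independent of $R$. For a large fixed $R$ we obtain $\|z\|_V+\|z\|_{V'}\lesssim Q$. The rest of $D$ lies in $K$. ∎

### 3.4 The flux through the interface

**Lemma 3.3.** *Let $w$ be admissible and $g=\partial_\nu w$. Let $M\in H^1(\Omega_1)$ satisfy $\Delta M\in L^2(\Omega_1)$ and $\partial_\nu M=-g$. For $\tau\ge\mu$ put $L=L_1(1/\tau)$, $L'=L_1(1/(2\tau))$ and*
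$$Q_\tau=\tau^{3/2}\|M\|_L+\tau^{-1/2}\|\Delta M\|_L+\tau|w|_0+|w|_1+\|Pw\|_{\Omega_2}.$$

*(i) We have $\tau^{1/2}\|\nabla M\|_{L'}\lesssim Q_\tau+|g|_0^{2/3}Q_\tau^{1/3}$.*

*(ii) If $S$ is $C^1$, there is $C_0\geq1$ such that, for $\tau\ge C_0\mu^\kappa$,*
$$|g|_0\lesssim Q_\tau+e^{-c\tau^{1/\kappa}}\|w\|_{H^1(\Omega_2)}.$$

*(iii) If $S$ is only Lipschitz, $\ |g|_0\lesssim\tau^{3n+21}Q_\tau+e^{-\tau}\|w\|_{\Omega_2}$.*

**Proof.** Write $Q=Q_\tau$.

(i) Choose $\zeta$ equal to one on $L'$ and to zero outside $L$, with $0\leq\zeta\leq1$ and $|\nabla\zeta|\lesssim\tau$. Green's formula gives
$$\|\nabla(\zeta M)\|_L^2=\|M\nabla\zeta\|_L^2-\operatorname{Re}\int_L\zeta^2\bar M\Delta M-\operatorname{Re}\int_Sg\bar M .$$
Put $\xi=\tau^{1/2}\|\nabla(\zeta M)\|_L$. By (3.1), $\tau^2|M|_0^2\lesssim Q(Q+\xi)$. Hence
$$\xi^2\lesssim Q^2+|g|_0Q^{1/2}(Q+\xi)^{1/2},$$
which proves (i).

For the other two parts, set $\eta=\tau^{-1/2}(Q+|g|_0^{2/3}Q^{1/3})$. Green's formula for $M$, with a cut-off supported in $L'\cup S$, and (i) give
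$$\Big|\int_Sg\bar\phi\Big|\lesssim\eta\|\phi\|_{\Omega_1,\tau}.$$
Extend $w|_S$ into $\Omega_1$, constant along the flow, and cut it off at distance $1/\tau$. Together with $w$ this defines $W\in H_0^1(\Omega)$ with
$$\|W\|_{\Omega_1,\tau}\lesssim\tau^{-1/2}(\tau|w|_0+|w|_1)\le\eta.$$
In $\Omega$ we have $PW=G$, where
$$\langle G,\phi\rangle=\int_{\Omega_2}\bar\phi\,Pw+\int_Sg\bar\phi-\int_{\Omega_1}(\nabla W\cdot\nabla\bar\phi-\mu^2W\bar\phi).$$
Thus $|\langle G,\phi\rangle|\lesssim\eta\|\phi\|_{\mathbb R^n,\tau}$ for all $\phi\in H^1(\mathbb R^n)$.

(ii) Solve $(\Delta-\tau^2)y=G$ in $\mathbb R^n$, so that $\|y\|_{\mathbb R^n,\tau}\lesssim\eta$. The function $z=W-y$ satisfies $Pz=-(\mu^2+\tau^2)y$ in $\Omega$. Therefore
$$z\in H^2_{\rm loc}(\Omega),\qquad\|Pz\|_\Omega\lesssim\tau\eta,\qquad\|z\|_{\Omega_1,\tau}\lesssim\eta .$$
Take $\Sigma=S$, $\sigma>0$ in $\Omega_2$ and $\delta=4N/\tau$. Apply Theorem 3.1 with the minus sign to $\chi(\rho)z$. By (3.6), $\lambda=\mu^2$ is allowed if $C_0$ is large.

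We have $\varphi_-\le0$ everywhere. The inner transition region lies in $\Omega_1$, and $\varphi_-\le-c\tau^{1/\kappa}$ in the outer one. On $L_2(1/\tau)$ we have $2N\le\tau\rho\le8N+2$. Hence
$$\tau\|z\|_{L_2(1/\tau),\tau}\lesssim\tau\eta+e^{-c\tau^{1/\kappa}}\|w\|_{H^1(\Omega_2)}.$$
The same bound holds for $w=z+y$. Inserting it in (3.3) with $s=1/\tau$ and $\Delta w=Pw-\mu^2w$, we find
$$|g|_0\lesssim Q+|g|_0^{2/3}Q^{1/3}+e^{-c\tau^{1/\kappa}}\|w\|_{H^1(\Omega_2)}.$$
Young's inequality proves (ii).

(iii) Since $\|G\|_{H^{-1}(\Omega)}\lesssim\tau\eta$, Lemma 3.1(ii) gives $y$ with $Py=G$ and $\|y\|_\Omega+\|\nabla y\|_K\lesssim\tau^4\eta$, where $K$ is the closed collar of $S$. Now $z=W-y$ solves $Pz=0$ in $\Omega$, and $\|z\|_{\Omega_1}\lesssim\tau^4\eta$.

Fix $x_0\in S$, and let $\pi$ be the Taylor polynomial of $z$ at $x_0$ of degree $l=\lceil5\tau\rceil$. By Lemma 3.1(iii), for a small fixed $r_1$,
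$$\|z-\pi\|_{C^1(B(x_0,r_1))}\lesssim2^{-l}e^\tau\|z\|_\Omega\le e^{-2\tau}\|z\|_\Omega .$$
The set $\overline\Omega_1\cap B(x_0,r_1)$ contains a closed truncated convex cone $\mathcal C$ with vertex $x_0$ and shape independent of $x_0$. Markov's inequality for convex bodies [Wi] states that
$$\sup_{\mathcal C}|\nabla\pi|\le Cl^2\sup_{\mathcal C}|\pi|$$
for every polynomial of degree at most $l$. So $|\pi|$ exceeds half its maximum over $\mathcal C$ on a subset of $\mathcal C$ of volume $\gtrsim l^{-2n}$. Therefore $\sup_{\mathcal C}|\pi|\lesssim l^n\|\pi\|_{\mathcal C}$.

Iterating Markov's inequality and summing the Taylor series at $x_0$ gives
$$|\pi(x)|+|\nabla\pi(x)|\lesssim l^{n+2}e^{Cl^2|x-x_0|}\|\pi\|_{\mathcal C}.$$
Since $x_0\in S$ was arbitrary, it follows that
$$\|w\|_{H^1(L_2(\tau^{-2}))}\lesssim\tau^{n+6}\big(\eta+e^{-2\tau}\|w\|_{\Omega_2}\big).$$
By (3.3) with $s=\tau^{-2}$,
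$$|g|_0\lesssim\tau^{n+7}\big(Q+|g|_0^{2/3}Q^{1/3}\big)+e^{-\tau}\|w\|_{\Omega_2}.$$
Young's inequality proves (iii). ∎

## 4 Resolvent estimate

We use two results for a contraction semigroup on a Hilbert space whose generator has no spectrum on $i\mathbb R$.

- If $\|(i\mu-\mathcal A)^{-1}\|\le Ce^{C|\mu|^{1/\theta}}$, then $\|e^{t\mathcal A}\mathcal A^{-1}\|\lesssim(\ln(2+t))^{-\theta}$ [BD].
- If $\|(i\mu-\mathcal A)^{-1}\|\le C(1+|\mu|)^\gamma$, then $\|e^{t\mathcal A}\mathcal A^{-1}\|\lesssim(1+t)^{-1/\gamma}$ [BT].

We have $E_k(t)\asymp\|e^{t\mathcal A}\mathcal A^{-k}\|^2$ and $e^{t\mathcal A}\mathcal A^{-k}=(e^{t\mathcal A/k}\mathcal A^{-1})^k$. By Theorem 2.1 and complex conjugation, it is therefore enough to prove the resolvent bounds for large positive $\mu$.

Let $(i\mu-\mathcal A)U=F$, with $U=(u,v)$ and $F=(f,h)$. Let $M$ and $g$ be as in Lemma 2.1, and put
$$\Phi=h+i\mu f,\qquad\mathcal E=b(v,v)^{1/2}+\|F\|,\qquad\Pi=\|M\|_{\Omega_1}+\mu\|u\|_{\Omega_1}+\mathcal E .$$
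Since $b(v,v)\le\|F\|\|U\|$, for any $H\ge1$ we have
$$\|U\|\le H\mathcal E\quad\Longrightarrow\quad\|U\|\le3H^2\|F\|.\tag{4.1}$$
The equations are $v=i\mu u-f$ and
$$\Delta u_1=M-a\Delta v_1,\qquad\Delta M=\mu^2u_1+\Phi_1,\qquad Pu_2=-\Phi_2,$$
where $\|a\Delta v_1\|_{\Omega_1}\lesssim\mathcal E$ and $\|\Phi\|_\Omega\lesssim\mu\mathcal E$. The functions $z_\pm=M\pm\mu u_1$ therefore satisfy
$$\|(\Delta\mp\mu)z_\pm\|_{\Omega_1}\lesssim\mu\mathcal E,\qquad\partial_\nu z_\pm=-g,\qquad\Pi\asymp\|z_+\|_{\Omega_1}+\|z_-\|_{\Omega_1}+\mathcal E.\tag{4.2}$$
Where $a>0$, the relation $i\mu\Delta u_1=\Delta v_1+\Delta f_1$ gives
$$|M|\le\big(a^{1/2}+\mu^{-1}a^{-1/2}\big)\,a^{1/2}|\Delta v_1|+\mu^{-1}|\Delta f_1|.\tag{4.3}$$
Taking $\phi=u$ in (1.3) gives $q(u,u)+b(v,u)=\mu^2\|u\|_\Omega^2+(\Phi,u)$. Hence
$$\|U\|\lesssim\mu\|u\|_\Omega+\mathcal E.\tag{4.4}$$
Finally, $\|\Delta u_1\|_{\Omega_1}\lesssim\Pi$ and $\partial_\nu u_1=0$. Green's formula, (3.1) and Nečas's theorem give, in turn,
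$$\|\nabla u\|_{\Omega_1}\lesssim\mu^{-1/2}\Pi,\qquad|u|_0\lesssim\mu^{-3/4}\Pi,\qquad|u|_1\lesssim\Pi.\tag{4.5}$$

### 4.1 Proof of Theorem 1.1

Choose $\kappa$ so that (3.6) holds for both $S$ and $\Gamma$. We apply Lemma 3.3 to $w=u_2$, for which $Q_\tau\lesssim\tau^{3/2}\Pi$. For $T\geq\mu$, take $\tau$ a large multiple of $T^\kappa$ in (ii), or $\tau=T$ in (iii). This gives
$$|g|_0\lesssim T^p\,\Pi+e^{-T}\|U\|.\tag{4.6}$$
Here $p\ge3/2$, and $p=3\kappa/2$ when $S$ is $C^1$.

*Step 1: the plate controls the whole system.* Apply Lemma 3.2 to $u$ in $D=\Omega$, with $\lambda=\mu^2$ and $\tau$ a large multiple of $\mu$. Since $\|\nabla u\|_\Omega\lesssim\|U\|$, the gradient term is absorbed in (4.4). Thus
$$\|U\|\le e^{C\mu^\kappa}(\|u\|_K+\mathcal E).$$
As a distribution in $\Omega$,
$$Pu=\mathbf 1_{\Omega_1}Pu_1-\mathbf 1_{\Omega_2}\Phi+g\,dS,$$
so $\|Pu\|_{H^{-1}(\Omega)}\lesssim\mu\Pi+|g|_0$. Use Lemma 3.1(iv) with $z=u$, $z'=0$, $\lambda'=0$, $\mathcal O=\Omega_1$ and $T$ a large multiple of $\mu^\kappa$. After absorbing its last term, we get $\|U\|\le e^{C\mu^\kappa}(\Pi+|g|_0)$. Now (4.6), with $T$ a still larger multiple of $\mu^\kappa$, gives
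$$\|U\|\le e^{C_1\mu^\kappa}\Pi\tag{4.7}$$
for some $C_1\ge1$.

*Step 2: a gradient bound in the plate.* Insert (4.7) in (4.6) with $T=C_1\mu^\kappa$. We obtain $|g|_0\lesssim\mu^{p\kappa}\Pi$. By (4.2), Green's formula and (3.1),
$$\|z_\pm\|_{H^1(\Omega_1)}^2\lesssim\mu\Pi^2+|g|_0\,\Pi^{1/2}\|z_\pm\|_{H^1(\Omega_1)}^{1/2}.$$
Therefore
$$\|z_\pm\|_{H^1(\Omega_1)}\lesssim\mu^\ell\,\Pi,\qquad\ell=\tfrac23p\kappa\ge1.$$

*Step 3: the damping controls the plate.* Apply Lemma 3.2 to $z_\pm$ in $\Omega_1$, with $\lambda=\mp\mu$ and $\tau$ a large multiple of $\mu^\ell$. By Step 2 the gradient terms are absorbed, and
$$\Pi\le e^{C\mu^{\ell\kappa}}\big(\|z_+\|_K+\|z_-\|_K+\mathcal E\big).$$
By (1.2), the set $\mathcal O=\{a\ge a_0\}$ has positive measure for some $a_0>0$. By (4.3),
$$\|z_++z_-\|_{\mathcal O}=2\|M\|_{\mathcal O}\lesssim\mathcal E.$$
Lemma 3.1(iv), with $T$ a large multiple of $\mu^{\ell\kappa}$, now gives $\Pi\le e^{C\mu^{\ell\kappa}}\mathcal E$.

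Combining this with (4.7) and (4.1), we find
$$\|(i\mu-\mathcal A)^{-1}\|\le e^{C\mu^{\ell\kappa}}.$$
So Theorem 1.1 holds with $\theta=1/(\ell\kappa)$. If $S$ and $\Gamma$ are $C^1$, then $\ell\kappa=\kappa^3$ with $\kappa>1$ arbitrary. If they are Dini, then $\kappa=1$ and $\theta=1$. ∎

### 4.2 Proof of Theorem 1.2

Since $\alpha\le\beta$, we have $\gamma\ge2$. We use Lemma 3.3 with $w=u_2$, $\kappa=1$ and $\tau=C_0\mu$, and keep its notation $L,L'$. Put
$$\mathcal R=\mu^{1/4}\Pi+\mu\mathcal E .$$
By (4.5) and (3.1), $\mu|u|_0+|u|_1\lesssim\mathcal R$ and $\|u\|_L\lesssim\mu^{-5/4}\Pi$. Since $\Delta M=\mu^2u_1+\Phi_1$, it follows that
$$Q_\tau\lesssim\mu^{3/2}\|M\|_L+\mathcal R.$$

*Step 1: observation of the membrane.* Let $y$ solve $(P+i\mu)y=0$ in $\Omega_2$ with $y-u_2\in H_0^1(\Omega_2)$. It exists because $\mu^2+i\mu$ is not real, and it is admissible. Green's formula gives
$$\|\nabla y\|_{\Omega_2}^2-(\mu^2+i\mu)\|y\|_{\Omega_2}^2=-\int_S\bar u\,\partial_\nu y .$$
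Taking imaginary and real parts, we get $\|y\|_{\Omega_2,\mu}^2\lesssim\mathcal R\,|\partial_\nu y|_0$. By (3.4), $|\partial_\nu y|_0\lesssim\mathcal R+\|y\|_{\Omega_2,\mu}$. Hence $\|y\|_{\Omega_2,\mu}+|\partial_\nu y|_0\lesssim\mathcal R$.

Applying (O) to $u_2-y$ and using (4.4), we obtain $\|U\|\lesssim|g|_0+\mathcal R$. The exponentially small term in Lemma 3.3(ii) can now be absorbed. With part (i) of that lemma, this gives
$$\|U\|+|g|_0+\mu^{1/2}\|\nabla M\|_{L'}\lesssim\mu^{3/2}\|M\|_L+\mathcal R.\tag{4.8}$$

*Step 2: dissipation in the layer.* For $0<\varepsilon\le1/4$, (3.2) gives
$$\|M\|_L\le C\|M\|_{L\setminus L_1(\varepsilon/\tau)}+C\varepsilon\mu^{-1}\|\nabla M\|_{L'},$$
with $C$ independent of $\varepsilon$. Insert (4.8) in the last term, and fix $\varepsilon$ small enough to absorb the resulting multiple of $\|M\|_L$.

On $L\setminus L_1(\varepsilon/\tau)$ we have $d\asymp1/\mu$, so
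$$a^{1/2}+\mu^{-1}a^{-1/2}\lesssim\mu^{-\alpha/2}+\mu^{\beta/2-1}\lesssim\mu^{(\gamma-3)/2}.$$
From (4.3), (4.8) and $\gamma\ge2$ we conclude that
$$\|U\|+|g|_0+\mu^{3/2}\|M\|_L\lesssim\mu^{\gamma/2}\mathcal E+\mu^{1/4}\Pi.\tag{4.9}$$

*Step 3: the rest of the plate.* Fix a layer $V=L_1(s_1)$ in which the hypothesis on $a$ holds. On $V\setminus L$ we have $\mu^{-\beta}\lesssim a\lesssim1$. So (4.3) gives
$$\|M\|_V\lesssim\|M\|_L+(1+\mu^{(\gamma-3)/2})\mathcal E .$$
Multiply the equation for $z_+$ in (4.2) by $\bar z_+$ and use (3.1). This gives
$$\|z_+\|_{\Omega_1,\sqrt\mu}^2\lesssim\big(\mu^{1/2}\mathcal E+\mu^{-1/4}|g|_0\big)\|z_+\|_{\Omega_1,\sqrt\mu},$$
and hence $\|z_+\|_{\Omega_1}\lesssim\mathcal E+\mu^{-3/4}|g|_0$.

Next take $\zeta\in C_c^\infty(\Omega_1)$ equal to one outside $L_1(s_1/2)$. Lemma 3.1(i) for $\zeta z_-$, together with (3.7) for $T=\sqrt\mu$, gives
$$\|z_-\|_{\Omega_1}\lesssim\|z_-\|_V+\mu^{1/2}\mathcal E.$$
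Since $z_-=2M-z_+$, these bounds and (4.9) imply
$$
\begin{aligned}
\Pi&\lesssim\|M\|_L+\mu^{-3/4}|g|_0+(\mu^{1/2}+\mu^{(\gamma-3)/2})\mathcal E\\
&\lesssim\mu^{-1/2}\Pi+(\mu^{1/2}+\mu^{\gamma/2-3/4})\mathcal E .
\end{aligned}
$$
Thus $\mu^{1/4}\Pi\lesssim\mu^{\gamma/2}\mathcal E$. By (4.9) and (4.1), $\|(i\mu-\mathcal A)^{-1}\|\lesssim\mu^\gamma$. ∎

## 5 Optimality

**Lemma 5.1.** *If $\mu,t\ge1$ and $\|(i\mu-\mathcal A)^{-1}\|>2t$, then $E_k(t)\ge c_k\mu^{-2k}$.*

**Proof.** There is a unit vector $U\in\mathcal D(\mathcal A)$ with $\|(\mathcal A-i\mu)U\|\le1/(2t)$. Then $\|\mathcal AU\|\le2\mu$, and Duhamel's formula gives $\|e^{t\mathcal A}U\|\ge1/2$. Apply the moment inequality for generators of contraction semigroups,
$$\|\mathcal A^{k-1}V\|\le C_k\|V\|^{1/k}\|\mathcal A^kV\|^{1-1/k},$$
to $V=e^{t\mathcal A}\mathcal A^{1-k}U$. It gives $1/2\le2C_k\mu\,\|e^{t\mathcal A}\mathcal A^{-k}\|^{1/k}$. ∎

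**Proof of Theorem 1.3.** For every large integer $j$ we shall find $\mu\asymp j$ at which the resolvent norm is $\gtrsim e^{cj}$ in the logarithmic cases, and $\gtrsim j^{2+|\beta-1|}$ in the polynomial case. Lemma 5.1 then gives the lower bounds for large $t$, on taking $j$ close to a large multiple of $\ln t$ or of $t^{1/(2+|\beta-1|)}$. Monotonicity of $E_k$ extends them to all $t$.

Center polar coordinates at the center of the ball in question, and call its radius $R$. Let $Y$ be a real normalized spherical harmonic of degree $j$. Put $\mathcal J(s)=s^{1-n/2}J_{j+n/2-1}(s)$, where $J$ denotes the Bessel function. Then $P(\mathcal J(\mu r)Y)=0$. The first two positive zeros $s_1<s_2$ of $\mathcal J$ are both asymptotic to $j$.

(a) We use the classical whispering gallery modes. Let $\mu=s_1/R$, and let $\phi$ be $\mathcal J(\mu r)Y$ normalized in $L^2(\Omega)$. Choose $R_1<R_2<R$ with $\overline\Omega_1\subset B(0,R_1)$. For $r\le R_2$ and large $j$,
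$$j(j+n-2)r^{-2}-\mu^2\gtrsim j^2.$$
With $\psi=c\,j(R_2-r)_+$ and $c$ small, Agmon's identity
$$\|\nabla(e^\psi\phi)\|_\Omega^2=\int_\Omega(\mu^2+|\nabla\psi|^2)e^{2\psi}\phi^2$$
therefore gives $\|\phi\|_{H^1(B(0,R_1))}\lesssim e^{-c'j}$.

Take a smooth $\zeta$ that vanishes near $\overline\Omega_1$ and equals one outside $B(0,R_1)$. Then $U=(\zeta\phi,i\mu\zeta\phi)$ belongs to $\mathcal D(\mathcal A)$, and $\|(\mathcal A-i\mu)U\|\lesssim e^{-c'j}\|U\|$. This proves (a).

(b) Fix a thin shell $\{R<r<R'\}\subset\Omega_1$ in which $d=r-R$. For real $\lambda$ with $|\lambda|\le2j/R$, let $\psi_\lambda(r)$ solve
$$(\Delta-\lambda)(\psi_\lambda Y)=0,\qquad\psi_\lambda'(R)=1,\qquad\psi_\lambda(R')=0.$$
The radial potential $j(j+n-2)r^{-2}+\lambda$ is comparable to $j^2$. So $\psi_\lambda$ exists, is real, and depends continuously on $\lambda$. For $y=e^{cjd}\psi_\lambda$ with $c$ small, the weighted energy identity gives
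$$j\sup y^2\le\int_R^{R'}(y'^2+j^2y^2)\,dr\lesssim|y(R)|.$$
Hence $|\psi_\lambda|\lesssim j^{-1}e^{-cjd}$. By the differential equation, each derivative of $\psi_\lambda$ is exponentially small for $r\ge(R+R')/2$. Let $\zeta(r)$ be smooth, equal to one for $r\le(R+R')/2$ and to zero near $R'$ and beyond.

Define
$$\tilde u_2=-\frac{\mathcal J(\mu r)\,Y}{\mu\,\mathcal J'(\mu R)}\quad\text{in }B,\qquad\tilde u_2=0\quad\text{in }\Omega_2\setminus B.$$
We choose $\mu$ and two functions $\tilde u_1,\tilde M$ on $\Omega_1$ in two different ways.

*First choice.* Let $s'$ be a maximum point of $\mathcal J$ on $(0,s_1)$, and $s''$ a minimum point on $(s_1,s_2)$. The equation for $\mathcal J$ gives $s'\ge j$. The left side of
$$2\mathcal J(\mu R)+\big(\psi_\mu(R)-\psi_{-\mu}(R)\big)\mathcal J'(\mu R)=0$$
has opposite signs at $\mu=s'/R$ and $\mu=s''/R$. Let $\mu$ be a root between them. Then $\mathcal J'(\mu R)\ne0$, because $\mathcal J$ has no positive double zero. Put
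$$\tilde u_1=\zeta\,\frac{\psi_\mu-\psi_{-\mu}}{2\mu}\,Y,\qquad\tilde M=\Delta\tilde u_1 .$$
The equation for $\mu$ says that $\tilde u_1=\tilde u_2$ on $\partial B$. Where $\zeta=1$ we have $\tilde M=\frac12(\psi_\mu+\psi_{-\mu})Y$ and $\Delta\tilde M=\mu^2\tilde u_1$.

*Second choice.* Put $\mu=s_1/R$, $\tilde u_1=0$ and $\tilde M=\zeta\psi_0Y$.

For both choices, $\mu\asymp j$, $\tilde u\in X$ and $\partial_\nu\tilde M=-\partial_\nu\tilde u_2$. After decreasing $c$, we also have
$$\|\Delta\tilde M-\mu^2\tilde u_1\|_{\Omega_1}\lesssim e^{-cj},\qquad|\tilde M|\lesssim j^{-1}e^{-cjd}|Y|.\tag{5.1}$$
Moreover $|\partial_\nu\tilde u_2|_0\asymp1$ and $\mu|\tilde u|_0+|\tilde u|_1\lesssim1/j$. Green's formula gives $\|\nabla\tilde u\|_B^2=\mu^2\|\tilde u\|_B^2+O(j^{-2})$. So (3.4) implies $\|\tilde u\|_B\gtrsim1/j$.

Let $U=(i\mu-\mathcal A)^{-1}F$ with $F=(0,\mathbf 1_B\tilde u/\|\tilde u\|_B)$. Then $\|F\|=1$, $v=i\mu u$ and $b(v,v)\le\|U\|$. Green's formula on each side of $S$ gives
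$$\int_{\Omega_2}(\nabla u\cdot\nabla\tilde u-\mu^2u\tilde u)=\int_Su\,\partial_\nu\tilde M=\int_{\Omega_1}(u_1\Delta\tilde M-\tilde M\Delta u_1).$$
Taking $\phi=\tilde u$ in (2.2), we deduce
$$\|\tilde u\|_B=\int_{\Omega_1}\big(M\Delta\tilde u_1-\tilde M\Delta u_1\big)+O(e^{-cj}\|U\|).$$

For the first choice the integral equals $\int a\tilde M\Delta v_1$. Hence
$$j^{-1}\lesssim\|U\|^{1/2}\Big(\int a\tilde M^2\Big)^{1/2}+e^{-cj}\|U\|.$$
If $a=0$ near $\partial B$, then $\int a\tilde M^2$ is exponentially small by (5.1), and $\|U\|\gtrsim e^{c'j}$. If $a\asymp d^\beta$, then $\int a\tilde M^2\lesssim j^{-3-\beta}$, and $\|U\|\gtrsim j^{1+\beta}$. This is the required bound for $\beta\ge1$.

If $a\asymp d^\beta$ with $\beta<1$, take the shell thin enough for this comparison to hold in it, and use the second choice. The integral equals $-(i\mu)^{-1}\int\tilde M\Delta v_1$. By (5.1), the integral of $\tilde M^2/a$ over the shell is $O(j^{\beta-3})$. Thus
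$$j^{-1}\lesssim j^{-1}j^{(\beta-3)/2}\|U\|^{1/2}+e^{-cj}\|U\|,$$
and $\|U\|\gtrsim j^{3-\beta}$. ∎

**Remark 5.1 (configurations satisfying (O)).** Let $\Omega\subset\mathbb R^2$ be simply connected and nonconvex, with analytic boundary. For some $j$, every generalized ray of $\overline\Omega$ of length $j$ reaches $\{\operatorname{dist}(\cdot,\Gamma)>1/j\}$. Otherwise, compactness and continuity of the generalized flow would give a ray that stays in $\Gamma$ for all positive times. It would glide through a point of negative curvature, which is impossible.

Let $\Omega_1\Subset\Omega$ be simply connected, have analytic boundary, and contain that set. A generalized ray of $\overline\Omega_2$ that meets $S$ at no nondiffractive point is also a generalized ray of $\overline\Omega$, and it avoids $\Omega_1$. Its length is therefore less than $j$. This is the geometric control condition, which gives exact observability from $S$ [BLR], and hence (O).

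Now remove a closed disc from the interior of $\Omega_1$. The membrane gains a circular component, on which (O) follows from Rellich's identity with the radial multiplier. Theorems 1.1, 1.2 and 1.3(b) all apply to this configuration. We obtain $E_k(t)\asymp(1+t)^{-2k/(2+|\beta-1|)}$ when $a=d^\beta$, and $E_k(t)\asymp(\ln(2+t))^{-2k}$ when $a$ vanishes near $S$.
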